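# What a Table of Control Barrier Certificates Guarantees against ω-Regular Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automata-based barrier methods compute finitely many control barrier certificates between labeled regions of a stochastic system and then set the dynamics aside. What remains is a table that lists, for each certificate, two regions, a controller and a ratio $\eta/\beta$. We ask for the best guarantee that such a table implies for a given deterministic Streett automaton and a given finite-memory switching policy that reads labels. We construct, without the dynamics, a finite Markov decision process that reproduces exactly the law of the infinite label sequence of every system with that table. The price is an arbitrarily small increase of the ratios. If each controller has one certificate, no increase is needed, and the best guarantee is computable in polynomial time. If the policy switches a bounded number of times, the best guarantee can be approximated to any accuracy. Neither restriction can simply be dropped. For one fixed table with a single controller, it is undecidable whether the best guarantee is positive. For one fixed table with two controllers, it is undecidable whether it equals zero or one.

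## 1. Introduction

A control barrier certificate (CBC) bounds the probability of ever passing from one region to another by a ratio $\eta/\beta$. Anand, Lavaei and Zamani [1] construct such certificates for large networks and use them for ω-regular specifications. They cut the lassos of a deterministic Streett automaton (DSA) into safety tasks, switch among the controllers of those tasks, and bound the violation probability by a sum of products of ratios. They also observe that the number of certificates needed depends only on the atomic propositions [1, Remark 6.7].

One finite table of numbers thus serves every specification, and it is natural to ask *how much follows from it*. Sums of products can lose everything: in the example of Section 6 they guarantee nothing, while the same table implies a satisfaction probability above $0.97$. The best bound is a worst case over all stochastic systems that admit the table, on arbitrary state spaces and over an infinite horizon. It is not evident that this quantity has a finite description.

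We answer the question for a given DSA and a given finite-memory switching policy that reads labels. Let $d$ be the largest number of certificates that share a controller. The central result, Theorem 4.3, is a finite Markov decision process (MDP) that generates the exact trace law of every system with the given table, once the ratios are raised by a small amount. Its proof rounds a vector supermartingale to a finite grid with an error that does not grow with time. Together with a reduction from Post's problem, this gives the following classification.

| Setting | Best guarantee implied by the table |
|---|---|
| $d=1$, as in the switching scheme of [1] | Rational and computable in polynomial time |
| Any $d$, boundedly many switches | Approximable with an explicit error; positivity is undecidable |
| Any $d$, unrestricted switching | The values $0$ and $1$ cannot be distinguished algorithmically |

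In the last setting we still compute a sound guarantee that is at least as good as the best one implied by a slightly weaker table. Our algorithms use the whole Streett condition, including the sets $F_i$ that the decomposition in [1] leaves out.

**Related Literature.** The decomposition into state triplets goes back to [2], and sums of products for stochastic systems to [3, 4]. These works and [1] give sufficient bounds. To our knowledge, the optimal infinite-horizon bound from the same data has not been studied. The conservatism of triplets for deterministic systems is discussed in [5]. Later supermartingale rules for ω-regular properties [6, 7], including complete ones [8], search for new certificates on the product of the system and the automaton. They return to the dynamics for each specification, whereas we use only the table.

A table for a single controller imposes constraints that can be written in the probabilistic logic PCTL. The closest construction to our MDP is the augmented MDP of [9], which carries probability bounds as real-valued counters. That MDP is infinite, and the accompanying value iteration is complete under a Slater condition. Ours is finite, has an explicit size, and preserves the entire trace law.

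PCTL synthesis with bounded windows and linear inequalities is undecidable [10], and so is PCTL satisfiability [11]. Those problems take a formula with next-step operators and Boolean connectives as input. In our reduction the probabilistic constraints are fixed, and each is an upper bound on ever reaching a label. We borrow from [11] the use of two-step probabilities to pass numbers along a tree. The encoding of Post's problem by a squared difference comes from the theory of probabilistic automata; see [12]. The pooling operation in Lemma 4.2 is close to the fusions of [13].

## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notations

Inequalities between vectors are componentwise, and $\mathbf 1$ is the all-ones vector. For a finite set $\Sigma$, we write $\Sigma^*$ and $\Sigma^\omega$ for the finite and infinite words. Laws on $\Sigma^\omega$ carry the weak topology, in which they form a compact set.

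### 2.2. Labeled Systems

As in [1], a discrete-time stochastic control system (dt-SCS) $\mathfrak S=(X,U,\varsigma,f)$ has Borel state and input sets, i.i.d. noise and measurable dynamics
$$x(k+1)=f(x(k),\nu(k),\varsigma(k)).$$
It is labeled by a measurable map $L:X\to\Sigma$, not necessarily onto, where $\Sigma$ is the finite set of atomic propositions. Its *trace* is the sequence $\sigma_k=L(x(k))$. Every countable controlled Markov chain is a dt-SCS with uniform noise on $[0,1]$.

## 3. Certificate Tables and Specifications

### 3.1. Tables of Control Barrier Certificates

**Definition 3.1.** A *table* $\mathcal T$ consists of a finite set $\mathcal N$ of controller names and a finite nonempty family of entries $(P_j,R_j,\varepsilon_j,c_j)$, $j\in J$. Here $P_j,R_j\subseteq\Sigma$ are disjoint, $\varepsilon_j\in[0,1)$ is rational, and $c_j\in\mathcal N$.

A *model* of $\mathcal T$ is a labeled dt-SCS with measurable controllers $\nu_c:X\to U$, $c\in\mathcal N$, and measurable functions $\mathbb B_j:X\to\mathbb R_{\ge0}$ such that
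$$\mathbb B_j\le\varepsilon_j\ \text{ on }L^{-1}(P_j),\qquad \mathbb B_j\ge1\ \text{ on }L^{-1}(R_j),\tag{1}$$
$$\mathbb E\big[\mathbb B_j(f(x,\nu_{c_j}(x),\varsigma))\big]\le\mathbb B_j(x)\quad\text{for all }x\in X.\tag{2}$$

These are the CBCs of [1, Definition 3.2] divided by $\beta$, so that $\varepsilon_j=\eta_j/\beta_j$. By the maximal inequality for nonnegative supermartingales, under $\nu_{c_j}$ the probability of ever passing from $L^{-1}(P_j)$ to $L^{-1}(R_j)$ is at most $\varepsilon_j$.

We put $J_c=\{j:c_j=c\}$ and $\bar\varepsilon=\max_j\varepsilon_j$, and call $d=\max_c|J_c|$ the *width*. The table $\mathcal T^{+\gamma}$ is obtained by adding $\gamma$ to every ratio.

**Remark 3.2.** In [1, Section 6.1], tasks that would need two controllers at once are merged, so that each controller has one certificate. This gives width one. Verification of a fixed closed loop is the opposite case, in which all certificates share one controller.

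### 3.2. Specifications and Switching Policies

Let $\mathcal A=(Q,q_{\rm in},\Sigma,\delta,\mathit{Acc})$ be a DSA. A run is accepted if, for every pair $\langle E_i,F_i\rangle\in\mathit{Acc}$, it visits $E_i$ finitely often or $F_i$ infinitely often.

A *switching policy* is a map $\kappa:Q\to\mathcal N$. With $q_{-1}=q_{\rm in}$ and $q_k=\delta(q_{k-1},\sigma_k)$, it applies the input $\nu_{\kappa(q_k)}(x(k))$ at time $k$. The indices in $J_{\kappa(q_k)}$ are called *active* at time $k$. Any finite switching automaton that reads labels, such as that of [1], takes this form after a product with $\mathcal A$.

> **Problem 3.3.** Given $\mathcal T$, $\mathcal A$, $\kappa$ and an initial label $p_0$, determine
> $$v(\mathcal T)=\sup\ \mathbb P\{\sigma_0\sigma_1\cdots\not\models\mathcal A\},$$
> where the supremum is over all models of $\mathcal T$, operated by $\kappa$, and all initial states with label $p_0$.

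The number $1-v(\mathcal T)$ is the largest guarantee that any sound rule can derive from these data.

## 4. A Finite MDP for All Models of a Table

The MDP below keeps the current label, the automaton state and a grid value for each active certificate. Its actions are the moves that these values permit.

**Definition 4.1.** Let $\mathcal G=(G_j)_{j\in J}$ be finite sets of rationals with $\{0,1\}\subseteq G_j\subset[0,1]$. Put $\chi_j(p)=1$ if $p\in R_j$, and $\chi_j(p)=0$ otherwise. The states of $\mathcal M(\mathcal T,\mathcal G)$ are the triples $(p,q,b)\in\Sigma\times Q\times\prod_jG_j$ such that

- $b_j\le\varepsilon_j$ if $p\in P_j$, and $b_j=1$ if $p\in R_j$;
- $b_j=\chi_j(p)$ if $j\notin J_{\kappa(q)}$.

The actions at $(p,q,b)$ are the vertices of the polytope of distributions $\pi$ on states $(p',\delta(q,p'),b')$ that satisfy
$$\mathbb E_\pi[b'_j]\le b_j\quad\text{for all }j\in J_{\kappa(q)}.\tag{3}$$
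The initial states are those of the form $(p_0,\delta(q_{\rm in},p_0),b)$. The value $\operatorname{val}\mathcal M$ is the maximal probability, over initial states and strategies, that $\mathcal A$ rejects the label sequence.

The polytope is nonempty, since it contains the point mass at $(p,\delta(q,p),\chi(p))$. We use two instances.

- For $d=1$, let $\mathcal M_*=\mathcal M(\mathcal T,\mathcal G)$ with $G_j=\{0,\varepsilon_j,1\}$. It has at most $3|\Sigma||Q|$ states.
- For an integer $r>2/(1-\bar\varepsilon)$, let $\mathcal M_r=\mathcal M(\mathcal T^{+2/r},\mathcal G)$ with $G_j=\{0,\frac1n,\dots,1\}$ and $n=8dr^3$. It has at most $|\Sigma||Q|(8dr^3+1)^d$ states.

Rounding certificate values upward after each step could accumulate an error proportional to the horizon. We instead round *backward in time*, choosing the present grid value after the next one. A small strictly concave correction then pays for all the rounding. The following lemma is one step of this construction. Proofs are collected in the Appendix.

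**Lemma 4.2.** *Let $G\subset[0,1]^e$ and $\Psi:G\to G$ be given in one of two ways:*

*(a) $e\le d$, $r\ge2$ is an integer, $n=8dr^3$, $G=\{0,\frac1n,\dots,1\}^e$, and*
$$\Psi_i(z)=\min\Big\{1,\ z_i+\frac{\lfloor n\psi(z)\rfloor}{n}\Big\},\qquad \psi(z)=\frac1{dr}\sum_{l=1}^e(2z_l-z_l^2);$$

*(b) $e=1$, $G=\{0,\varepsilon,1\}$ with $0\le\varepsilon<1$, and $\Psi(z)=z$.*

*Let $g'$ be a $G$-valued random variable with $\mathbb Eg'\le h\in[0,1]^e$. Then $g'$ can be coupled with a $G$-valued random variable $g$ such that*
$$\mathbb Eg=h,\qquad \mathbb E[\Psi(g')\mid g]\le\Psi(g).\tag{4}$$
*Moreover, almost surely, $\Psi(g)\le h+\frac2r\mathbf 1$ in case (a), and $g\le\varepsilon$ in case (b) if $h\le\varepsilon$.*

**Theorem 4.3.** *Consider any model of $\mathcal T$, operated by $\kappa$ from a state with label $p_0$. For every integer $r>2/(1-\bar\varepsilon)$, there are a distribution on the initial states of $\mathcal M_r$ and a randomized history-dependent strategy under which the label sequence has the same law on $\Sigma^\omega$ as the trace of the model. If $d=1$, the same holds for $\mathcal M_*$.*

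Conversely, the worst case of the MDP occurs in an actual system.

**Lemma 4.4.** *For every $\mathcal T$ and $\mathcal G$, some finite-state model of $\mathcal T$, operated by $\kappa$ from a state with label $p_0$, violates $\mathcal A$ with probability $\operatorname{val}\mathcal M(\mathcal T,\mathcal G)$.*

**Remark 4.5.** No continuity or stability of the system is assumed. For a network certified by [1, Theorem 4.3], each $\varepsilon_j$ is the average of the subsystem constants $\eta_i$. The number of subsystems and their dimensions do not otherwise enter the MDP.

## 5. Probability Computation

### 5.1. Optimal Bounds

**Theorem 5.1.** *Let $\mathcal T,\mathcal A,\kappa,p_0$ be as in Problem 3.3.*

*(i) If $d=1$, then $v(\mathcal T)=\operatorname{val}\mathcal M_*$. This number is rational, is computable in polynomial time, and is attained by a finite-state model.*

*(ii) For every $d$ and every integer $r>2/(1-\bar\varepsilon)$,*
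$$v(\mathcal T)\ \le\ \operatorname{val}\mathcal M_r\ \le\ v(\mathcal T^{+2/r}).$$
*For fixed $d$, the middle term is computable in time polynomial in $r$ and the input size.*

*(iii) If, in addition, $\kappa$ changes the controller at most $\ell$ times along every run, then*
$$0\ \le\ \operatorname{val}\mathcal M_r-v(\mathcal T)\ \le\ \frac{2d(\ell+1)}{r(1-\bar\varepsilon)-2}.$$

Part (i) is the optimal replacement for the sum of products in [1, Theorem 6.1]. Part (iii) with $\ell=0$ covers verification of a fixed closed loop.

**Remark 5.2.** Unless P = NP, approximation within $1/3$ cannot take time polynomial in $d$ as well. Given a formula in conjunctive normal form, take $p_0$ and the literals as labels. Use one controller, with a certificate of ratio $0$ from each literal to its negation. Let $\mathcal A$ reject the words that begin with $p_0$ followed by one literal from each clause in order. If the formula is unsatisfiable, every such word contains two opposite literals, so $v=0$. Otherwise, a deterministic system can emit such a word without opposite literals. Constant functions $0$ and $1$ serve as its certificates, so $v=1$.

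### 5.2. Limits of Computation

The next theorem shows that part (i) does not extend to all widths, and that no algorithm provides the approximation of part (iii) for all policies.

**Theorem 5.3.** *There are a finite alphabet, an initial label and two fixed tables $\mathcal T_1,\mathcal T_2$ with the following properties. The table $\mathcal T_1$ has one controller, and $\mathcal T_2$ adds a second controller with one certificate.*

*(i) Given a DSA for a safety property, it is undecidable whether $v(\mathcal T_1)=1$.*

*(ii) Given a DSA with a single pair $\langle E,\varnothing\rangle$ and a switching policy, with the promise that $v(\mathcal T_2)\in\{0,1\}$, it is undecidable which value is taken.*

*In the instances constructed for (ii) with $v(\mathcal T_2)=1$, there is a countable model on which every control policy violates the specification almost surely.*

By the last assertion, allowing the algorithm to choose its own policy does not remove the obstacle.

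## 6. Case Study

Consider three regions and the requirement that the label change fewer than $m$ times, where $m\ge1$. The automaton stores the current label and the number of changes. All certificates have ratio $\varepsilon\in(0,\frac12]$. There are $2^m$ paths to a violation, each containing $m$ triplets, so summing the products along these paths gives $(2\varepsilon)^m$.

**Proposition 6.1.** *(a) Suppose that each label has one certificate against the union of the other two, with its own controller, used while that label holds. Then $v=\varepsilon^m$.*

*(b) Suppose instead that the table consists of the six certificates between ordered pairs of labels, with a common controller. Then*
$$v=2\varepsilon\Big(\frac{2\varepsilon}{1+\varepsilon}\Big)^{m-1}.$$

Part (b) is a three-region analogue of Dubins's upcrossing inequality [14]. For $\varepsilon=\frac12$ and $m=10$, the sum of products equals $1$ and guarantees nothing. The optimal guarantees are $1-2^{-10}>0.999$ in case (a) and $1-(2/3)^9>0.973$ in case (b).

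## 7. Discussion and Conclusion

### 7.1. Discussion

Optimality here is relative to the table. Knowledge of the dynamics, or of the functions $\mathbb B_j$ themselves, can give better bounds. Theorem 5.1 evaluates a given switching policy and does not optimize over policies. The MDP $\mathcal M_*$ is small, but the grid of $\mathcal M_r$ is large, and we do not claim that its size is the best possible. The tables of Theorem 5.3 have width above one hundred, and we do not know whether exact comparison with a threshold is decidable at width two.

### 7.2. Conclusion

Up to an arbitrarily small change of its ratios, a table of barrier certificates has a finite abstraction that preserves infinite trace laws exactly. With one certificate per controller, this gives the best possible guarantee in polynomial time. With shared controllers and bounded switching, it gives that guarantee to any accuracy. For general tables and policies, no algorithm can tell whether the certificates prove the specification almost surely or prove nothing about it.

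## References

[1] M. Anand, A. Lavaei, M. Zamani. Compositional synthesis of control barrier certificates for networks of stochastic systems against ω-regular specifications. arXiv:2103.02226.

[2] T. Wongpiromsarn, U. Topcu, A. Lamperski. Automata theory meets barrier certificates: Temporal logic verification of nonlinear systems. *IEEE Trans. Automat. Control* 61, 2016.

[3] P. Jagtap, S. Soudjani, M. Zamani. Temporal logic verification of stochastic systems using barrier certificates. arXiv:1807.00064.

[4] P. Jagtap, S. Soudjani, M. Zamani. Formal synthesis of stochastic systems via control barrier certificates. arXiv:1905.04585.

[5] V. Murali, A. Trivedi, M. Zamani. Co-Büchi barrier certificates for discrete-time dynamical systems. arXiv:2311.07695.

[6] A. Abate, M. Giacobbe, D. Roy. Quantitative supermartingale certificates. arXiv:2504.05065.

[7] T. A. Henzinger, K. Mallik, P. Sadeghi, Đ. Žikelić. Supermartingale certificates for quantitative omega-regular verification and control. arXiv:2505.18833.

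[8] A. Abate, M. Giacobbe, S. Ichtchenko, D. Roy. Complete ω-regular supermartingale certificates. arXiv:2605.21134.

[9] G. Ohlmann, E. Hamel-De le Court, F. Belardinelli. Synthesis of safety specifications for probabilistic systems. arXiv:2511.16579.

[10] B. Bordais, D. Busatto-Gaston, S. Guha, J.-F. Raskin. Strategy synthesis for global window PCTL. arXiv:2204.14107.

[11] M. Chodil, A. Kučera. The general and finite satisfiability problems for PCTL are undecidable. arXiv:2404.10648.

[12] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv preprint, 2024.

[13] J. Elton, T. P. Hill. Fusions of a probability distribution. *Ann. Probab.* 20, 1992.

[14] L. E. Dubins. Rises and upcrossings of nonnegative martingales. *Illinois J. Math.* 6, 1962.

[15] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[16] E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52, 1946.

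## 8. Appendix

We use the following standard fact [15, Section 10.6]. In a finite MDP with rational transition probabilities, the maximal probability of a Rabin condition on the states is rational, is computable in polynomial time, and is attained by a finite-memory strategy. Rejection by a DSA is a Rabin condition on the $q$-component of our MDPs.

### Proof of Lemma 4.2

In both cases $\Psi$ is nondecreasing. Consider the joint laws $\pi$ of $(g,g')$ with the given second marginal, with $\mathbb Eg=h$, and with
$$\sum_{z'}\pi(z,z')\big(\Psi(z')-\Psi(z)\big)\le0\quad\text{for all }z\in G.\tag{5}$$
They form a compact polytope, and each satisfies (4).

The polytope is nonempty. Indeed, obtain $g$ from $g'$ by replacing each coordinate by $1$, independently, with the probability that makes its mean $h_i$. Then $g\ge g'$, which implies (5).

Choose $\pi$ in the polytope that minimizes $\mathbb E\|g\|_2^2$. For an atom $z$ of $g$, let $K_z$ be the conditional law of $g'$ given $g=z$.

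*Case (a).* Suppose that $g$ has atoms $z,\hat z$ with $\|z-\hat z\|_\infty>1/r$. Let $c=(z+\hat z)/2$, and let $z^-,z^+\in G$ be obtained by rounding all coordinates of $c$ down and up, respectively. Then $z^-+z^+=z+\hat z$ and $\|z^\pm-c\|_\infty\le\frac1{2n}$. With $\bar\psi=(\psi(z)+\psi(\hat z))/2$, we have
$$\psi(c)-\bar\psi=\frac{\|z-\hat z\|_2^2}{4dr}\ge\frac2n,\qquad \psi(z^\pm)\ge\psi(c)-\frac1{rn}.$$
The second inequality holds because each partial derivative of $\psi$ lies in $[0,\frac2{dr}]$. Hence
$$z_i^\pm+\frac{\lfloor n\psi(z^\pm)\rfloor}{n}\ \ge\ c_i+\bar\psi+\frac2n-\frac1{2n}-\frac1{rn}-\frac1n\ \ge\ c_i+\bar\psi,$$
and so
$$\Psi_i(z^\pm)\ge\min\{1,c_i+\bar\psi\}\ge\tfrac12\big(\Psi_i(z)+\Psi_i(\hat z)\big).\tag{6}$$

Remove a small mass $\tau$ from each of $z$ and $\hat z$, keeping their conditional laws. Add mass $\tau$ at each of $z^-$ and $z^+$, with conditional law $\frac12(K_z+K_{\hat z})$. The law of $g'$ and the mean of $g$ are unchanged, and (6) preserves (5). The objective changes by
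$$\tfrac\tau2\big(\|z^+-z^-\|_2^2-\|z-\hat z\|_2^2\big).$$
This is negative, because $|z_i^+-z_i^-|\le\min\{1/n,|z_i-\hat z_i|\}$ for all $i$, while $|z_i-\hat z_i|>1/n$ for some $i$. This contradicts minimality.

The support of $g$ therefore has diameter at most $1/r$ in the maximum norm. Its mean is $h$, so $g\le h+\frac1r\mathbf 1$. Since $\psi\le1/r$, the claim follows.

*Case (b).* If $h\le\varepsilon=0$, then $g=0$. Let $\varepsilon>0$, and suppose that both $0$ and $1$ are atoms of $g$. Remove masses $\tau(1-\varepsilon)$ and $\tau\varepsilon$ from them, and add mass $\tau$ at $\varepsilon$ with conditional law $(1-\varepsilon)K_0+\varepsilon K_1$. All constraints are preserved, and the objective falls by $\tau\varepsilon(1-\varepsilon)$, a contradiction. Thus, if $1$ is an atom, then $g\ge\varepsilon$ almost surely and $h>\varepsilon$. ∎

### Proof of Theorem 4.3

Split vectors indexed by $J$ into the blocks $J_c$, and let $\Psi$ act on each block. We use case (a) of Lemma 4.2 for $\mathcal M_r$ and case (b) for $\mathcal M_*$.

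*Step 1: conditioning on labels.* Put $w_k=\sigma_0\cdots\sigma_k$ and
$$h_{k,j}=\mathbb E\big[\min\{1,\mathbb B_j(x(k))\}\mid w_k\big].$$
By (1), $h_{k,j}\le\varepsilon_j$ if $\sigma_k\in P_j$, and $h_{k,j}=1$ if $\sigma_k\in R_j$. The controller used at time $k$ is a function of $w_k$. So (2), Jensen's inequality and the tower property give
$$\mathbb E[h_{k+1,j}\mid w_k]\le h_{k,j}\quad\text{for }j\text{ active at time }k.\tag{7}$$

*Step 2: backward rounding.* Fix a horizon $N$ and sample $w_N$. We construct grid-valued vectors $g_N,g_{N-1},\dots,g_0$ with $\mathbb E[g_k\mid w_k]=h_k$, using fresh randomness for every draw.

Given $w_N$, draw each block of $g_N$ by applying Lemma 4.2 to that block of $h_N$, with $g'=0$.

Suppose that $g_{k+1}$ has been constructed, and condition on $w_k$. Consider the block that is active at time $k$. By (7), this block of $g_{k+1}$ has conditional mean at most the corresponding block of $h_k$. Apply Lemma 4.2 to its conditional law. Draw this block of $g_k$ from the resulting coupling, given the same block of $g_{k+1}$. Draw the other blocks of $g_k$ from $h_k$ as at time $N$.

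The other blocks of $g_k$ depend only on $w_k$ and fresh randomness. Likewise, $g_{k-1},\dots,g_0$ depend only on $(w_k,g_k)$ and fresh randomness. Conditioning on them therefore does not affect (4), and
$$\mathbb E[\Psi_j(g_{k+1})\mid w_k,g_0,\dots,g_k]\le\Psi_j(g_k)\quad\text{for }j\text{ active at time }k<N.\tag{8}$$

*Step 3: states of the MDP.* Let $b_{k,j}=\Psi_j(g_k)$ if $j$ is active at time $k$, and $b_{k,j}=\chi_j(\sigma_k)$ otherwise.

If $\sigma_k\in R_j$, then $g_{k,j}$ has conditional mean $1$, so $\Psi_j(g_k)=1$. If $\sigma_k\in P_j$, the lemma gives $\Psi_j(g_k)\le\varepsilon_j+2/r$ in case (a), and $\Psi_j(g_k)\le\varepsilon_j$ in case (b). Thus $s_k=(\sigma_k,q_k,b_k)$ is a state of the MDP, and $b_k\le\Psi(g_k)$. By (8),
$$\mathbb E[b_{k+1,j}\mid s_0,\dots,s_k]\le b_{k,j}\quad\text{for }j\text{ active at time }k<N.\tag{9}$$

*Step 4: the infinite horizon.* Extend $s_0,\dots,s_N$ arbitrarily to an infinite sequence, and take a weak subsequential limit of the laws as $N\to\infty$. After multiplication by the probability of the history, each instance of (9) is a linear inequality among finitely many cylinder probabilities. It therefore holds in the limit, for every $k$. The law of each $w_k$ and the recursion for $q_k$ are preserved too.

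In the limit, the conditional law of $s_{k+1}$ given any history of positive probability lies in the polytope (3), and so is a mixture of actions. These mixtures define the required strategy. ∎

### Proof of Lemma 4.4

An optimal initial state and an optimal finite-memory strategy give a finite Markov chain, whose states consist of a triple $(p,q,b)$ and a memory value. Label such a state by $p$ and put $\mathbb B_j=b_j$. Take $\mathcal N$ as the input set and $\nu_c\equiv c$. Under the input $\kappa(q)$ the system moves as the chain does. Under any other input it stays where it is.

Condition (1) holds by Definition 4.1. Condition (2) follows from (3) when $c_j=\kappa(q)$, and is an equality otherwise. By induction, the stored state $q$ equals $q_k$ in closed loop, so the closed loop is the chain itself. ∎

### Proof of Theorem 5.1

Theorem 4.3 and Lemma 4.4 give the equality and attainment in (i) and the inequalities in (ii). Apart from nonnegativity, the polytope (3) is defined by one equation and at most $d$ inequalities. Its vertices therefore have at most $d+1$ nonzero entries, and can be listed in polynomial time for fixed $d$. The standard fact above gives rationality and the complexity claims.

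For (iii), put $\varepsilon'_j=\varepsilon_j+2/r$ and $\lambda_j=\varepsilon_j/\varepsilon'_j$. Take the model of $\mathcal T^{+2/r}$ that the proof of Lemma 4.4 builds from $\mathcal M_r$. We turn it into a model of $\mathcal T$.

Call $j$ *armed* at time $k$ if it is active at time $k$ and one of the following holds:

- $\sigma_k\in P_j$;
- $j$ was armed at time $k-1$ and $\sigma_k\notin R_j$.

Say that $j$ *fails* at time $k+1$ if it is armed at time $k$ and $\sigma_{k+1}\in R_j$. Store the set of armed indices in the state, and keep only reachable states.

Now modify the transitions under the input $\kappa(q)$. The chain proposes its next state. Each index $j$ that would fail vetoes the proposal independently with probability $1-\lambda_j$. After a veto the system enters an absorbing *frozen* state with the label it had before the proposal. Other inputs still leave the state unchanged. Define
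$$\tilde{\mathbb B}_j=\begin{cases}\chi_j(p)&\text{if the state is frozen or }j\text{ is inactive},\\ \lambda_jb_j&\text{if the state is not frozen and }j\text{ is armed},\\ 1&\text{otherwise.}\end{cases}$$

These functions take values in $[0,1]$ and satisfy (1) with the ratios $\varepsilon_j$. Condition (2) needs checking only where $j$ is armed. There the current label is outside $R_j$, so freezing gives the value $0$.

- A proposal with label in $R_j$ has $b'_j=1$. It is accepted with probability at most $\lambda_j$, and then gives the value $1$.
- Any other proposal gives the value $\lambda_jb'_j$ or $0$.

The expected next value is thus at most $\lambda_j\mathbb Eb'_j\le\lambda_jb_j$, and we have a model of $\mathcal T$.

It remains to bound the probability of a veto. Consider the unmodified chain. When $j$ becomes armed we have $b_j\le\varepsilon'_j$, and $b_j$ is a supermartingale up to the first time at which $j$ is no longer armed. So each arming ends in failure with conditional probability at most $\varepsilon'_j$.

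During one uninterrupted period of use of $c_j$, a new arming requires the previous one to have failed. The expected number of failures of $j$ arising from that period is therefore at most $\varepsilon'_j/(1-\varepsilon'_j)$, and the expected number of its vetoes is at most
$$(1-\lambda_j)\frac{\varepsilon'_j}{1-\varepsilon'_j}\le\frac{2}{r(1-\bar\varepsilon)-2}.$$
There are at most $\ell+1$ periods, each with at most $d$ active indices. The two closed loops have the same trace unless a veto occurs, which proves (iii). ∎

### Proof of Theorem 5.3

We reduce from Post's correspondence problem, which is undecidable [16]. Given pairs $(u_1,u'_1),\dots,(u_l,u'_l)$ of binary words, it asks whether $u_{i_1}\cdots u_{i_k}=u'_{i_1}\cdots u'_{i_k}$ for some nonempty sequence of indices.

*Step 1: an affine encoding.* Let $A=\{0,1,\bar0,\bar1\}$, and let
$$\mathcal W=\{u_1\overline{u'_1},\dots,u_l\overline{u'_l}\}^+\subseteq A^*.$$
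A solution exists exactly when some word in the regular language $\mathcal W$ has equal unbarred and barred parts.

Start with $\xi=\zeta=\frac12$ and $t=\frac14$, and read a word $w\in A^*$. An unbarred bit $a$ replaces $\xi$ by $(\xi+a)/2$. A barred bit $\bar a$ replaces $\zeta$ by $(\zeta+a)/2$. Every letter divides $t$ by $4$.

The binary expansions of $\xi$ and $\zeta$ are then the two parts of $w$, reversed and followed by a $1$. Both numbers are multiples of $2^{-|w|-1}=\sqrt t$. The two parts therefore differ exactly when $(\xi-\zeta)^2\ge t$.

The vector $y(w)=(\xi,\zeta,\xi^2,\xi\zeta,\zeta^2,t)\in[0,1]^6$ satisfies $y(wa)=T_a(y(w))$ for four fixed rational affine maps $T_a$, $a\in A$. With $\Phi(y)=y_3-2y_4+y_5-y_6$,
$$\text{there is no solution}\iff\Phi(y(w))\ge0\ \text{ for all }w\in\mathcal W.\tag{10}$$

*Step 2: tests on a random word.* Let $Z=\{0,1\}^6$, regarded as a set of stop symbols. A *play* is an element of $A^*Z\cup A^\omega$. Given a law $\mu$ on plays, call $w\in A^*$ *reached* if it is a prefix with positive probability, and let $\mu_w$ be the conditional law of the remainder.

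A *test* is a pair $(S,\theta)$. Here $\theta\in(0,1)$ is rational, and $S$ is a function on plays, with rational values in $[0,1]$, that vanishes outside $Z\cup AZ$. The test *passes at $w$* if $\mathbb E_{\mu_w}S\ge\theta$.

At every $w$ we first require the five tests
$$\mu_w(Z)\ge\tfrac12,\qquad\mu_w(aZ)\ge\tfrac1{16}\quad(a\in A).\tag{11}$$
If they pass at all reached words, then every word is reached. Let $s_w=1-\mu_w(Z)\le\frac12$ and $s=\inf_ws_w$, and let $\pi_w(a)$ be the probability that the letter after $w$ is $a$. Then
$$\pi_w(a)(1-s)\ge\pi_w(a)(1-s_{wa})\ge\tfrac1{16}.$$
Summing over $a$ and taking the infimum over $w$ gives $s(1-s)\ge\frac14$, so $s=\frac12$. Hence $\mu_w(Z)=\frac12$ and $\pi_w(a)=\frac18$ for all $w$ and $a$.

Let $x(w)\in[0,1]^6$ be the mean of the stop symbol, given that the play stops immediately after $w$. Under (11), any inequality $\alpha(x(w))+\alpha'(x(wa))\ge0$ with rational affine $\alpha,\alpha'$ can be expressed by a test. Indeed, for a small rational $\gamma>0$, put
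$$S(z)=\tfrac12+2\gamma\alpha(z),\qquad S(az)=\tfrac12+16\gamma\alpha'(z)\qquad(z\in Z),$$
with $S=0$ elsewhere and $\theta=\frac9{32}$. Then
$$\mathbb E_{\mu_w}S-\theta=\gamma\big(\alpha(x(w))+\alpha'(x(wa))\big).$$
We use this to require

- $x(wa)=T_a(x(w))$ for all $a\in A$, at every $w$ (48 tests);
- $x(w)=(\frac12,\frac12,\frac14,\frac14,\frac14,\frac14)$ at the empty word (12 tests);
- $\Phi(x(w))\ge0$ at every $w\in\mathcal W$ (one test).

Together with (11), this is a fixed list $(S_i,\theta_i)$, $1\le i\le66$. The Post instance affects only where the last test is required.

Call $\mu$ *valid* if all required tests pass at all reached words. A valid law has $x(w)=y(w)$ for every $w$, so by (10) there is no solution. Conversely, suppose that there is no solution. Use the probabilities $\frac12$ and $\frac18$ above, and give the stop symbol after $w$ independent coordinates with means $y(w)$. This law is valid, and its plays are almost surely finite. Thus **a valid law exists exactly when there is no solution**.

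*Step 3: from tests to certificates.* Let $D\ge2$ be a common denominator of the values of all $S_i$. The alphabet $\Sigma$ consists of $A$, $Z$ and the labels
$$\mathsf{start},\ \mathsf{roll},\ \mathsf{end},\ \mathsf{trap},\qquad\mathsf d_1,\dots,\mathsf d_D,\qquad\mathsf c_{i,e},\ \mathsf t_{i,e}\quad(1\le i\le66,\ e\in\mathbb Z/2).$$
The initial label is $\mathsf{start}$. The table $\mathcal T_1$ has the entries
$$(\{\mathsf c_{i,e}\},\{\mathsf t_{i,e}\},1-\theta_i,1)\qquad\text{and}\qquad(\{\mathsf{roll}\},\{\mathsf d_o\},1/D,1),\quad1\le o\le D.$$
The table $\mathcal T_2$ has the further entry $(\{\mathsf{end}\},\{\mathsf{trap}\},0,2)$.

The *code* of a finite play $a_0\cdots a_N$ and a die outcome $o\in\{1,\dots,D\}$ is the following word. Each list is written in a fixed order, and second subscripts are taken modulo $2$.

1. Write $\mathsf{start}$.
2. In round $k=0,\dots,N$, write all labels $\mathsf t_{i,k}$, then the labels $\mathsf c_{i,k}$ of the tests required at $a_0\cdots a_{k-1}$, and then $a_k$.
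3. Write $\mathsf{roll}$ and $\mathsf d_o$.
4. For each $k\in\{N-1,N\}$ with $k\ge0$, write those $\mathsf t_{i,k}$ for which $o>D\,S_i(a_k\cdots a_N)$.
5. Write $\mathsf{end}$.

An infinite play is coded by $\mathsf{start}$ followed by its infinitely many rounds.

The set $\mathcal C$ of finite codes is prefix-free. It is regular, and an automaton for it can be computed from the instance: it stores a state of an automaton for $\mathcal W$, the parity of the round, the last two symbols of the play, the outcome $o$ and its position in the current list. The closure $\mathcal K$ of $\mathcal C\Sigma^\omega$ consists of $\mathcal C\Sigma^\omega$ and the codes of infinite plays.

Suppose that $\mathsf c_{i,k}$ is written in round $k$. If round $k+2$ exists, then $\mathsf t_{i,k}$ appears in it, and $S_i(a_ka_{k+1}\cdots)=0$. Otherwise, $\mathsf t_{i,k}$ can appear later in the code only through item 4. Consequently, if the play has law $\mu$ and $o$ is uniform given the play, then
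$$\mathbb P\{\mathsf t_{i,k}\text{ appears in the code after this }\mathsf c_{i,k}\mid a_0\cdots a_{k-1}=w\}=1-\mathbb E_{\mu_w}S_i.\tag{12}$$

*Step 4: the automata.* Let $\mathcal A_1$ reject exactly $\mathcal C\Sigma^\omega$. Its language is a safety property.

To build $\mathcal A_2$, take a complete deterministic automaton for $\mathcal C$ with one final state $q_f$. Let $q_f$ move to a new absorbing state $q_t$ on $\mathsf{trap}$, and move as the initial state does on all other labels. With the pair $\langle\{q_f,q_t\},\varnothing\rangle$, this DSA rejects exactly
$$\mathcal C^\omega\ \cup\ \mathcal C^+\,\mathsf{trap}\,\Sigma^\omega.$$
Put $\kappa(q_f)=2$, and $\kappa=1$ elsewhere.

*Step 5: instances with a solution.* Call a law $\mathbb P$ on $\Sigma^\omega$ *consistent* if
$$\mathbb P(u\,\Sigma^*R_j\Sigma^\omega)\le\varepsilon_j\,\mathbb P(u\,\Sigma^\omega)$$
for every entry $j$ of $\mathcal T_1$ and every finite word $u$ ending in $P_j$. In any model, the trace law under $\nu_1$ from any state is consistent, by the Markov property and the maximal inequality.

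The left side is lower semicontinuous in $\mathbb P$, and the right side is continuous. So the consistent laws form a compact set, which contains the laws of constant words. Since $\mathcal K$ is closed, $\mathbb P(\mathcal K)$ attains a maximum $\rho$ on this set.

Suppose that $\rho=1$. Under a maximizing law, the word almost surely encodes a play, with some law $\mu$. Given the code up to $\mathsf{roll}$, one of the $D$ outcomes follows, and each has probability at most $1/D$. The outcome is therefore uniform. Consistency and (12) then give $1-\mathbb E_{\mu_w}S_i\le1-\theta_i$ for every test required at a reached word $w$. So $\mu$ is valid, contrary to Step 2.

Hence $v(\mathcal T_1)\le\rho<1$ for $\mathcal A_1$.

Now take any model of $\mathcal T_2$, operated by $\kappa$. At each visit to $q_f$ the label is $\mathsf{end}$ and $\nu_2$ is applied, so the next label is almost surely not $\mathsf{trap}$. From that next state, $\nu_1$ is applied until another code is completed. This happens with conditional probability at most $\rho$. Thus, almost surely, $q_t$ is never visited and $q_f$ is visited finitely often. So $v(\mathcal T_2)=0$ for $\mathcal A_2$.

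*Step 6: instances without a solution.* Take the valid law of Step 2 and an independent uniform outcome $o$, and form the random code. Build a system whose states are the nonempty prefixes of this code that have positive probability, labeled by their last letters, and one absorbing state labeled $\mathsf{trap}$. The inputs are $1$ and $2$, with $\nu_c\equiv c$.

At a proper prefix, either input appends a letter according to the conditional law of the code. At a complete code, input $1$ leads to $\mathsf{trap}$, and input $2$ leads to the prefix $\mathsf{start}$.

For an entry $j$ of $\mathcal T_1$, let $\mathbb B_j(x)$ be the probability, under the constant input $1$, of seeing $R_j$ now or later. This function satisfies (2) and equals $1$ on $L^{-1}(R_j)$. It is at most $\varepsilon_j$ on $L^{-1}(P_j)$, by (12), validity and the uniformity of $o$. For the additional entry of $\mathcal T_2$, use the indicator of $\mathsf{trap}$, a state that input $2$ never enters from elsewhere. This gives a model of both tables.

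From $\mathsf{start}$ a code is completed almost surely, so $v(\mathcal T_1)=1$ for $\mathcal A_1$. Whatever inputs are applied, the trace lies almost surely in $\mathcal C^\omega\cup\mathcal C^+\mathsf{trap}^\omega$. So every policy violates $\mathcal A_2$ almost surely, and $v(\mathcal T_2)=1$. ∎

### Proof of Proposition 6.1

(a) Each stay in a region ends with conditional probability at most $\varepsilon$, so $v\le\varepsilon^m$. For equality, take a chain, independent of the input, that at each step changes its label with probability $\varepsilon$ and otherwise freezes forever. Its hitting probabilities are the required certificates.

(b) Let $H_p$ be the minimum of $1$ and the two certificates whose unsafe label is $p$. Then $H_p(x(k))$ is a supermartingale, $H_p=1$ on label $p$, and $H_p\le\varepsilon$ elsewhere. Put $\varrho=2\varepsilon/(1+\varepsilon)$, and let $N_k$ count the changes of label up to time $k$. Define
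$$W_k=\varrho^{\,m-1-N_k}\sum_{p\ne\sigma_k}H_p(x(k))\quad\text{if }N_k<m,\qquad W_k=1\quad\text{otherwise.}$$

Suppose that the label changes from $p$ to $p'$, and let $p''$ be the third label. At the new state $H_{p''}\le\varepsilon$, so
$$H_p+H_{p''}\le\varepsilon+H_{p''}\le\varrho\,(1+H_{p''})=\varrho\,(H_{p'}+H_{p''}),$$
and also $1\le H_{p'}+H_{p''}$. Hence, whenever $N_k<m$,
$$W_{k+1}\le\varrho^{\,m-1-N_k}\sum_{p\ne\sigma_k}H_p(x(k+1)).$$
So $W_k$ is a nonnegative supermartingale with $W_0\le2\varepsilon\varrho^{m-1}$, which gives the upper bound.

For equality, take a chain that stores its label and its number of changes. At counts $0,\dots,m-2$ it moves to each of the other labels with probability $\varepsilon/(1+\varepsilon)$. At count $m-1$ it moves to each with probability $\varepsilon$. In all remaining cases it freezes.

By backward induction, from an unfrozen state with count below $m$, each other label is eventually reached with probability exactly $\varepsilon$. The inductive step is
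$$\frac{\varepsilon}{1+\varepsilon}+\frac{\varepsilon}{1+\varepsilon}\,\varepsilon=\varepsilon.$$
The hitting probabilities are therefore certificates for the table, and $m$ changes occur with probability $2\varepsilon\varrho^{m-1}$. ∎
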